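# On Locating a Base Station without Knowing the Plant: A Sharp Bound for Identical Collinear Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Identical sensors on a line report to a Kalman filter at a base station. Packets arrive independently, with a probability that is a continuous, convex, nonincreasing function of distance and equals one at distance zero. For two sensors, one site is known to minimize the one-step expected error covariance whatever the current covariance. We show that with up to four sensors one site is optimal for all linear plants and all horizons, and that this can fail with five or more. For any number of sensors, some sensor position is within a factor $\rho_*=1.1349\ldots$ of every fixed or mobile station, simultaneously for all plants and horizons. No smaller constant holds for all layouts, even for scalar plants in steady state.

## 1 Introduction

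A wireless sensor network often outlives the model of the process that it monitors. The dynamics are re-identified, noise levels drift, and the same hardware is given new estimation tasks. The filter is easily retuned, but the base station on which it runs usually stays where it was installed.

The position of the station matters because long links drop more packets. The effect of dropped packets on the Kalman filter is studied in [7, 11]. The placement of control logic in a lossy network is considered in [10], and facility location with distance-dependent reliability in [1].

The closest work is that of Topcu, Hsu and Poolla [13]. They require a single site to minimize the one-step expected error covariance, in the Loewner order, for every value of the current covariance. They find such a site for two sensors with a common output matrix and a convex arrival law, provided that the noise covariances agree or the measurements are scalar. For more sensors on a line, they report numerical evidence of piecewise concavity. Such concavity would still allow the best site to depend on the covariance.

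In this paper we determine how far their requirement can be met. We assume identical collinear sensors, independent losses, and a continuous, convex, nonincreasing arrival law that equals one at distance zero. Let $\lambda_*=2.4047\ldots$ be the positive root of
$$\lambda(1+\lambda)=9(1-e^{-\lambda}),\qquad\text{and let}\qquad \rho_*=\frac{1+\lambda_*}{3}=1.1349\ldots \tag{1}$$
We prove the following.

- One site is within a given factor of another, for all plants and horizons, exactly when their packet counts satisfy a one-parameter family of scalar inequalities (Proposition 1).
- With at most four sensors, one site is optimal for all plants and horizons. For each larger number of sensors, there is a layout where even the one-step requirement of [13] cannot be met (Proposition 2).
- Every layout has a sensor position whose expected covariance is at most $\rho_*$ times that of any competitor, for all plants and horizons. The competitor may know the plant and move at every step (Proposition 3).
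- Over layouts with arbitrarily many sensors, $\rho_*$ cannot be lowered. Two scalar plants in steady state, with fixed competitors, already force it (Proposition 4).

Stochastic orders have been used to compare fading channels by error rate and capacity [9, 12], and Proposition 1 is a result of that kind for filtering. Our proofs also draw on Lindeberg's replacement method, Hoeffding's comparisons of Bernoulli sums [5], sign-change arguments as in [6], and the Borell–Brascamp–Lieb inequality [2, 3]. The reduction to sensor positions is in the spirit of Hakimi [4]. The tree in Proposition 1 was suggested by hierarchical realizations of effective media [8].

Section 2 collects facts about the filter. Section 3 formulates the problem and proves the results above. Section 4 treats sensors that are not identical.

## 2 Preliminaries

### 2.1 Kalman Filtering

A process is observed by $N$ sensors:
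$$x_{k+1}=Ax_k+w_k,\qquad y_k^i=Cx_k+v_k^i,\qquad i=1,\dots,N.$$
The vectors $x_0$, $w_k$ and $v_k^i$ are independent, centered and Gaussian, with covariances $P_0\succeq0$, $Q\succeq0$ and $R\succ0$. We call $(A,C,Q,R,P_0)$ a *plant*. Its dimensions are arbitrary.

### 2.2 Kalman Filtering with Packet Losses

If $s_k\ge1$ packets arrive at time $k$, their average is a sufficient statistic with noise covariance $R/s_k$. The error covariance therefore obeys
$$P_{k+1}=A\left(P_k-s_kP_kC^*(s_kCP_kC^*+R)^{-1}CP_k\right)A^*+Q, \tag{2}$$
which is also correct for $s_k=0$. For any real $s_k\ge0$, this is the Kalman recursion for the measurement $\sqrt{s_k}\,Cx_k+v_k$, where $v_k$ has covariance $R$. We write its solution as $P_k(s)$, with $s=(s_0,\dots,s_{k-1})$.

**Lemma 1.** *Fix a plant, a horizon $k$ and a vector $u$.*

*(a) As a function of one coordinate $s_l$, the number $u^*P_k(s)u$ is a constant plus a finite sum of terms $b/(c+s_l)$ with $b\ge0$ and $c>0$.*

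*(b) For $\rho\ge1$, we have $P_k(s)\preceq\rho P_k(\rho s)$.*

**Proof.** (a) Condition on the measurements at the times other than $l$. Then $u^*x_k$ and $\eta=R^{-1/2}Cx_l$ are jointly Gaussian, with a covariance that does not depend on $s_l$. After a rotation, the coordinates $\eta_j$ are independent, with variances $\sigma_j$. Write $u^*x_k=\sum_j\beta_j\eta_j+\zeta$, with $\zeta$ independent of $\eta$. Observing $\sqrt{s_l}\,\eta$ in standard Gaussian noise leaves the variance
$$\operatorname{Var}\zeta+\sum_{j:\,\sigma_j>0}\frac{\beta_j^2}{1/\sigma_j+s_l}.$$

(b) The matrices $\rho P_k(\rho s)$ satisfy (2) with weights $s$ and data $\rho Q$, $\rho P_0$. The Kalman error covariance is monotone in $Q$ and $P_0$. ∎

### 2.3 An Ordering of Packet Counts

For an integrable random variable $X\ge0$ and $c>0$, define
$$h_X(c)=\mathbf E\left[\frac1{c+X}\right]=\int_0^1y^{c-1}\,\mathbf E[y^X]\,dy. \tag{3}$$
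When $X\ge1$, we also allow $c=0$. Write $X\unrhd X'$ if $h_X(c)\le h_{X'}(c)$ for all $c>0$. By scaling,
$$\rho X\unrhd X'\iff h_X(c)\le\rho\,h_{X'}(\rho c)\ \text{ for all }c>0. \tag{4}$$
Letting $c\to0$ and $c\to\infty$ shows that
$$X\unrhd X'\ \Longrightarrow\ \mathbf E[1/X]\le\mathbf E[1/X']\ \text{ and }\ \mathbf EX\ge\mathbf EX'. \tag{5}$$

Each of the following standard conditions implies $X\unrhd X'$.

**(O1)** $\mathbf EX=\mathbf EX'$, and $\mathbf E(X-u)_+\le\mathbf E(X'-u)_+$ for all $u\ge0$.

**(O2)** $X,X'>0$, and $\mathbf E\min(1/X,u)\le\mathbf E\min(1/X',u)$ for all $u\ge0$.

This follows from the identities
$$\frac1{c+x}=\int_0^\infty\frac{2(u-x)_+}{(c+u)^3}\,du=\int_0^\infty\frac{2c\min(1/x,u)}{(1+cu)^3}\,du.$$
In particular, for a constant $m>0$,
$$\mathbf EX\le m\ \Longrightarrow\ m\unrhd X,\qquad\quad \mathbf E[1/X]\le 1/m\ \Longrightarrow\ X\unrhd m. \tag{6}$$

## 3 Base Station Placement

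### 3.1 Problem Formulation

A *layout* consists of sensor positions $\xi_1\le\dots\le\xi_N$ on the real line and a continuous, convex, nonincreasing function $f:[0,\infty)\to[0,1]$ with $f(0)=1$. A station at the site $d\in\mathbb R$ receives the packet of sensor $i$ with probability $f(|d-\xi_i|)$. Arrivals are independent across sensors and times, and independent of the Gaussian variables. Let $S(d)$ be the number of packets received in one step, and let $J_k(d)=\mathbf E[P_k]$.

A *mobile policy* $\pi$ picks a site before each step, using the plant, the past, and possibly its own randomization. Given this history, arrivals follow the law of the chosen site. We write $J_k(\pi)$ for the resulting expectation of $P_k$.

For $\rho\ge1$, call a site $d$ **$\rho$-universal** if
$$J_k(d)\preceq\rho\,J_k(d')\qquad\text{for every plant, every }k\text{ and every site }d'.$$
The requirement of [13] corresponds to $\rho=1$ and $k=1$, with $P_0$ arbitrary. We seek the smallest $\rho$ for which every layout has a $\rho$-universal site.

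### 3.2 Comparing Sites

We first eliminate the plant from the problem.

**Proposition 1.** *Let $\rho\ge1$, and let $d,d'$ be sites. Then $J_k(d)\preceq\rho J_k(d')$ for all plants and all $k$ if and only if $\rho S(d)\unrhd S(d')$. If this holds for every $d'$, then also $J_k(d)\preceq\rho J_k(\pi)$ for every plant, horizon and mobile policy.*

**Proof.** *Sufficiency.* Let $S'_0,S'_1,\dots$ be the counts of a fixed or mobile competitor that uses only sites $d'$ with $\rho S(d)\unrhd S(d')$. Let $S_0,S_1,\dots$ be independent copies of $S(d)$, independent of the competitor. Fix $u$, and for $0\le l\le k$ put
$$E_l=\mathbf E\left[u^*P_k(S'_0,\dots,S'_{l-1},\rho S_l,\dots,\rho S_{k-1})\,u\right].$$
Condition on $S_{l+1},\dots,S_{k-1}$ and on the competitor's history up to its choice of site at time $l$. Lemma 1(a) then gives $E_l\le E_{l+1}$. By Lemma 1(b),
$$u^*J_k(d)u\le\rho E_0\le\rho E_k,$$
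and $E_k$ is the competitor's expected error in the direction $u$.

*Necessity.* Let $X=S(d)$ and $X'=S(d')$, and suppose that $h_X(c)>\rho h_{X'}(\rho c)$ for some $c>0$. Put $\sigma_0=1/c$, and choose $a>0$ with
$$a^2\rho\,h_{X'}(\rho c)<\sigma_0<a^2h_X(c).$$
Define $\Phi_X(\sigma)=a^2\,\mathbf E[\sigma/(1+\sigma X)]$, and define $\Phi_{X'}$ likewise. Both maps are increasing, and their ratios to $\sigma$ are nonincreasing.

Since $\Phi_X(\sigma_0)>\sigma_0$, the iterates of $\Phi_X$ from $\sigma_0$ stay at or above $\sigma_0$. Since $\Phi_{X'}(\sigma_0/\rho)<\sigma_0/\rho$, the iterates of $\Phi_{X'}$ decrease geometrically until they fall below $\sigma_0/\rho$. Hence, for some $n\ge1$,
$$\Phi_X^{\,n}(\sigma_0)>\rho\,\Phi_{X'}^{\,n}(\sigma_0). \tag{7}$$

We now build a plant whose error approximates these iterates. Take a rooted tree of depth $n$ in which each inner node has $b$ children. Give the leaves independent centered Gaussian values of variance $\sigma_0$. Give each inner node $a/\sqrt b$ times the sum of the values of its children.

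Let $x_0$ list the $T$ non-root values, followed by the root value. Let $A$ be the shift $(z_1,\dots,z_{T+1})\mapsto(z_2,\dots,z_{T+1},0)$, let $C$ read the first coordinate, and set $Q=0$ and $R=1$. Each non-root node $\mu$ is observed at exactly one of the times $0,\dots,T-1$, with its own count $S_\mu$. The $(1,1)$ entry of $P_T$ is the conditional variance of the root.

Let $V_\nu$ be the variance of node $\nu$ given the observations of its strict descendants. Disjoint subtrees are independent, so
$$V_{\rm leaf}=\sigma_0,\qquad V_\nu=\frac{a^2}{b}\sum_{\mu\text{ child of }\nu}\frac{V_\mu}{1+V_\mu S_\mu}.$$
The summands are independent, identically distributed and bounded uniformly in $b$. Also, $S_\mu$ is independent of $V_\mu$. Chebyshev's inequality and induction on the height show that, for the station at $d$, we have $V_{\rm root}\to\Phi_X^{\,n}(\sigma_0)$ in mean as $b\to\infty$. The same holds at $d'$ with $X'$. By (7), the inequality $J_T(d)\preceq\rho J_T(d')$ fails for large $b$. ∎

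The next lemma lets us ignore competitors between the sensors. It uses the following case of the Borell–Brascamp–Lieb inequality [2, 3], with exponent $-1/2$ in dimension one. Let $K$ be convex, and let $\Psi$ be positive and convex on $(1,\infty)\times K$. If $H(p)=\int_1^\infty\Psi(v,p)^{-2}\,dv$ is finite on $K$, then $1/H$ is convex on $K$.

**Lemma 2.** *For every site $d$ and every $c>0$, we have $h_{S(d)}(c)\ge\min_jh_{S(\xi_j)}(c)$.*

**Proof.** If $d\notin[\xi_1,\xi_N]$, moving to the nearest sensor lowers no arrival probability. So suppose that $\xi_i<d<\xi_{i+1}$, and put $\delta=\xi_{i+1}-\xi_i$.

Sensors $i$ and $i+1$ deliver $B\in\{0,1,2\}$ packets, and $\mathbf EB\le1+f(\delta)$ by convexity of $f$. For convex decreasing $\varphi$, it follows that
$$\mathbf E\varphi(B)\ge\varphi(1)+(\mathbf EB-1)(\varphi(2)-\varphi(1))\ge\varphi(1)+f(\delta)(\varphi(2)-\varphi(1)).$$
Thus replacing $B$ by $1+\mathrm{Bernoulli}(f(\delta))$ does not increase $h_{S(d)}(c)$.

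For $p\in[0,1]^{N-1}$, let $H(p)=\mathbf E[1/(c+1+\sum_l\gamma_l)]$, where the $\gamma_l$ are independent Bernoulli$(p_l)$ variables. Let $p(d)$ consist of $f(\delta)$ and the arrival probabilities of the other $N-2$ sensors. We have shown that $h_{S(d)}(c)\ge H(p(d))$, and equality holds at both ends of $[\xi_i,\xi_{i+1}]$.

Substituting $y=1-1/v$ in (3) gives
$$H(p)=\int_1^\infty\big[v\,\psi(1/v,\,p/v)\big]^{-2}dv,\qquad \psi(r,q)=(1-r)^{-c/2}\prod_l(1-q_l)^{-1/2}.$$
The function $\psi$ is log-convex, hence convex. Its perspective $v\,\psi(1/v,p/v)$ is therefore convex in $(v,p)$, and so $1/H$ is convex.

Moreover, $1/H$ is nondecreasing in each coordinate, and each coordinate of $p(d)$ is convex on $[\xi_i,\xi_{i+1}]$. Hence $1/H(p(d))$ is convex on this interval and is largest at an endpoint. ∎

**Corollary 1.** *A site $d$ is $\rho$-universal if and only if $\rho S(d)\unrhd S(\xi_i)$ for $i=1,\dots,N$. Such a site is also within the factor $\rho$ of every mobile policy.*

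### 3.3 The 4 Sensor Case

**Proposition 2.** *Every layout with $N\le4$ has a $1$-universal sensor position. For each $N\ge5$, there is a layout with distinct positions and $f(r)=e^{-r}$ in which no site minimizes $J_1$ for all $P_0$, even for the scalar system $A=C=R=1$, $Q=0$.*

**Proof.** The case $N=1$ is immediate from Corollary 1. Moving the station from $\xi_1$ to $\xi_2$ exchanges the arrival probabilities of the first two sensors and lowers none of the others. Hence $S(\xi_2)\unrhd S(\xi_1)$, and likewise $S(\xi_{N-1})\unrhd S(\xi_N)$. This settles $N\le3$.

For $N=4$, let the gaps be $\delta_1,\delta_2,\delta_3$. By reflection, we may assume that $\delta_1\le\delta_3$. Both middle sites have two links with probabilities $1$ and $f(\delta_2)$. Their other links have probabilities
$$p_1=f(\delta_1),\quad p_2=f(\delta_2+\delta_3)\ \text{ at }\xi_2,\qquad q_1=f(\delta_3),\quad q_2=f(\delta_1+\delta_2)\ \text{ at }\xi_3.$$
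Monotonicity gives $q_1,q_2\in[p_2,p_1]$, and convexity gives $p_1+p_2\ge q_1+q_2$. For $u\in[0,1]$, we therefore have
$$(1-up_1)(1-up_2)\le(1-uq_1)(1-uq_2),$$
since the factors on the left have no larger sum and are at least as far apart. By (3), $S(\xi_2)\unrhd S(\xi_3)$. So $\xi_2$ is $1$-universal.

For $N\ge5$, take a pair of sensors at distance $\varepsilon$, a triple with spacing $1/2$, and $N-5$ single sensors. Separate these groups by at least $1/\varepsilon$. With $P_0=1/c$, we have $J_1(d)=h_{S(d)}(c)$. By (5), a site that is optimal for every $c$ must minimize $\mathbf E[1/S(d)]$ and maximize $\mathbf ES(d)$. It must be a sensor position, because elsewhere $S(d)=0$ has positive probability.

Let $\varepsilon\to0$, and put $p=e^{-1/2}$. At either member of the pair, $\mathbf E[1/S]\to1/2$ and $\mathbf ES\to2$. At the middle of the triple,
$$\mathbf E[1/S]\to1-p+p^2/3>0.51,\qquad \mathbf ES\to1+2p>2.2.$$
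At every other sensor, the limit of $\mathbf E[1/S]$ is larger still. For small $\varepsilon$, the first condition forces the site into the pair, and the second excludes the pair. ∎

### 3.4 The $N$ Sensor Case

The difference of the two sides of the equation in (1) is strictly convex, vanishes at $0$ with negative slope, and changes sign between $2.402$ and $2.405$. Thus $\lambda_*$ is well defined, and
$$1.134<\rho_*<1.135.$$

#### 3.4.1 Steady Counts and Poisson Counts

For $t\ge1$, we define two reference variables. The first is
$$Y_t=1+\mathrm{Poisson}(\rho_*t-1).$$
The second, $Z_t$, is the constant $t$ when $t\notin(2,3)$. When $t=2+p$ with $0<p<1$, it is $2+\mathrm{Bernoulli}(p)$. Thus $Y_t$ has the larger mean and $Z_t$ is the steadier. We show that each is within $\rho_*$ of the other.

**Lemma 3.** *For every $t\ge1$, we have $\rho_*Z_t\unrhd Y_t$ and $\rho_*Y_t\unrhd Z_t$.*

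**Proof.** Write $\rho=\rho_*$, $\lambda=\rho t-1$, $Y=Y_t$ and $Z=Z_t$.

*First relation.* Both $\rho Z$ and $Y$ have mean $\rho t$. If $Z$ is constant, (6) applies. Otherwise $t=2+p$, and we verify (O1).

For $u\notin(2\rho,3\rho)$, we have $\mathbf E(\rho Z-u)_+=(\rho t-u)_+\le\mathbf E(Y-u)_+$. On $[2\rho,3\rho]$, the first expectation is affine in $u$, and the last has a corner only at $u=3$. So it suffices to check $u=3$. There,
$$\mathbf E(\rho Z-3)_+=3(\rho-1)p\le0.405\,p,\qquad \mathbf E(Y-3)_+=m(\lambda):=\lambda-2+(2+\lambda)e^{-\lambda}.$$
The function $m$ is convex, with $m(1.25)>0.18$ and $m'(1.25)>0.35$. Since $\lambda\ge1.25+p$, we obtain $m(\lambda)\ge0.18+0.35p\ge0.405p$.

*Second relation.* We begin by showing that
$$\mathbf E[1/(\rho Y)]\le\mathbf E[1/Z]. \tag{8}$$
We have $\mathbf E[1/Y]=(1-e^{-\lambda})/\lambda$. For $t\notin(2,3)$, inequality (8) therefore says that
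$$g(\lambda):=\frac{(1+\lambda)(1-e^{-\lambda})}{\lambda}\le\rho^2.$$
The derivative $g'$ has the sign of $1-(e^\lambda-1-\lambda)/\lambda^2$. This expression is decreasing, positive at $1.3$ and negative at $2$. If $t\ge3$, then $\lambda\ge\lambda_*>2$, and so $g(\lambda)\le g(\lambda_*)=\rho^2$ by (1). If $t\le2$, then $\lambda<1.27$, and so
$$g(\lambda)\le g(1.27)<1.2855<1.134^2<\rho^2.$$
For $2\le t\le3$, the quantity $\mathbf E[1/Y]=\int_0^1e^{-\lambda r}dr$ is convex in $t$, while $\mathbf E[1/Z]$ is affine. So (8) follows from the two endpoint cases.

If $Z$ is constant, (8) and (6) finish the proof. For $t=2+p$, we verify (O2), namely
$$\mathbf E\min\big(1/(\rho Y),u\big)\le\mathbf E\min(1/Z,u).$$
For $u\le1/3$, the right side equals $u$. For $u\ge1/2$, the inequality follows from (8). On $[1/3,1/2]$, the right side is affine, and the left side has a corner only at $u=1/(2\rho)$. At that point, the two sides are
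$$\mathbf E[1/(\rho Y)]-\frac{e^{-\lambda}}{2\rho}\qquad\text{and}\qquad\mathbf E[1/Z]-\frac{(1-p)(\rho-1)}{2\rho}.$$
Using $e^x\ge ex$, we find
$$e^{-\lambda}=e^{-\lambda_*}e^{\rho(1-p)}\ge e^{1-\lambda_*}(1-p)\ge0.24(1-p)\ge(\rho-1)(1-p).$$
Together with (8), this proves the inequality at the corner. ∎

Call $X$ a *sensor count* if it equals $1$ plus a finite sum of independent Bernoulli variables. Each $S(\xi_j)$ is a sensor count. The curve $h_X$ can cross each reference curve in only one direction.

**Lemma 4.** *Let $X$ be a sensor count, let $t\ge1$, and let $\Delta$ be either $h_X-h_{Y_t}$ or $h_{Z_t}-h_X$. Let $0\le c<c'$. Then $\Delta(c)\ge0$ implies $\Delta(c')\ge0$, and $\Delta(c')\le0$ implies $\Delta(c)\le0$.*

**Proof.** It suffices to find $\kappa>0$ with $\Delta(c')\ge\kappa\Delta(c)$.

In the first case, put $\lambda=\rho_*t-1>0$. By (3),
$$\Delta(c)=\int_0^1y^c\big(F(y)-e^{\lambda(y-1)}\big)dy,\qquad F(y)=\prod_l(1-p_l+p_ly),$$
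where the $p_l$ are the Bernoulli parameters of $X$. The function $\log F(y)-\lambda(y-1)$ is concave on $(0,1]$ and vanishes at $1$. So, for some $y_0\in[0,1]$, the integrand is negative on $(0,y_0)$ and nonnegative on $(y_0,1]$.

If $y_0>0$, we may take $\kappa=y_0^{c'-c}$. If $y_0=0$, then $\Delta$ is positive everywhere, because the polynomial $F$ is not identically $e^{\lambda(y-1)}$. We then take $\kappa=\Delta(c')/\Delta(c)$.

In the second case, write $1/(c'+x)=\varphi(1/(c+x))$, where $\varphi(u)=u/(1+(c'-c)u)$ is concave with positive derivative. If $Z_t$ is constant, let $\ell$ be the tangent to $\varphi$ at $1/(c+t)$. Otherwise, let $\ell$ be the secant line at $1/(c+3)$ and $1/(c+2)$.

Then $\ell=\varphi$ at the values of $1/(c+Z_t)$. Since $X$ takes no value in $(2,3)$, we also have $\ell\ge\varphi$ at the values of $1/(c+X)$. Taking expectations gives the claim, with $\kappa$ the slope of $\ell$. ∎

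#### 3.4.2 Choosing the Site

We choose the sensor that is best for one scalar, one-step problem. Its prior variance is tuned so that the two reference curves meet the optimal error at the same point, whenever this is possible.

**Proposition 3.** *Every layout has a sensor position $\xi_j$, depending only on the layout, such that*
$$J_k(\xi_j)\preceq\rho_*J_k(\pi)$$
*for every plant, every horizon $k$, and every fixed or mobile policy $\pi$.*

**Proof.** Write $\rho=\rho_*$, $X_i=S(\xi_i)$ and $h(c)=\min_ih_{X_i}(c)$ for $c\ge0$. Then
$$\frac1{c+N}\le h(c)\le\frac1{c+1}.$$
The function $h_{Z_t}(c)$ is jointly continuous and strictly decreasing in $t$. There is therefore a unique $t(c)\in[1,N]$ with $h_{Z_{t(c)}}(c)=h(c)$, and it is continuous in $c$. Define the continuous function
$$G(c)=h(c)-h_{Y_{t(c)}}(c).$$
For $x\ge0$ and $c>0$,
$$\frac1c-\frac x{c^2}\le\frac1{c+x}\le\frac1c-\frac x{c^2}+\frac{x^2}{c^3}.$$
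Hence $G(c)\ge(\rho-1)t(c)/c^2-\mathbf E[Y_{t(c)}^2]/c^3$, which is positive for large $c$.

Let $c_0$ be the smallest $c\ge0$ with $G(c)\ge0$. Choose $j$ with $h_{X_j}(c_0)=h(c_0)$, and put $Y=Y_{t(c_0)}$ and $Z=Z_{t(c_0)}$. For every $i$,
$$h_{X_i}(c_0)\ge h_{X_j}(c_0)=h_Z(c_0)\ge h_Y(c_0),$$
and the last inequality is an equality if $c_0>0$. Lemma 4 now gives
$$\begin{aligned}
h_{X_j}(c)&\le h_Z(c), & h_{X_i}(c)&\ge h_Y(c) &&\text{for }c\ge c_0,\\
h_{X_j}(c)&\le h_Y(c), & h_{X_i}(c)&\ge h_Z(c) &&\text{for }0\le c<c_0.
\end{aligned}$$

Fix $c>0$. If $c\ge c_0$, then $\rho c\ge c_0$, and Lemma 3 with (4) yields
$$h_{X_j}(c)\le h_Z(c)\le\rho\,h_Y(\rho c)\le\rho\,h_{X_i}(\rho c).$$
If $c<c_0$, we use $\rho Y\unrhd Z$ and the trivial relation $\rho Y\unrhd Y$:
$$h_{X_j}(c)\le h_Y(c)\le\rho\min\{h_Z(\rho c),h_Y(\rho c)\}\le\rho\,h_{X_i}(\rho c).$$
Thus $\rho X_j\unrhd X_i$ for every $i$, and Corollary 1 applies. ∎

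#### 3.4.3 An Example

The matching lower bound comes from a sparse array and a distant cluster of three sensors. A strongly unstable plant favors the steady count of the cluster. A nearly static plant averages over time and favors the larger mean count of the array.

**Proposition 4.** *Let $1\le\rho<\rho_*$. There are a layout with distinct positions and $f(r)=1/(1+r)$, two scalar plants, and an integer $k_0$ with the following property. For every site $d$, one of the two plants and some sensor position $d'$ satisfy*
$$J_k(d)>\rho\,J_k(d')\qquad\text{for all }k\ge k_0.$$

**Proof.** Let $Y=1+\mathrm{Poisson}(\lambda_*)$. By (1),
$$\mathbf EY=3\rho_*,\qquad\mathbf E[1/Y]=\rho_*/3.$$

*The layout.* For $L\ge2$, put $n=\lceil e^{\lambda_*L/2}\rceil$ and $z=4nL$. Place the array at the points $jL$ with $|j|\le n$. Place the cluster at $z$, $z+1/L$ and $z+2/L$. We will fix the plants first and then take $L$ large.

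At the site $0$, all arrival probabilities except the local one are at most $1/L$. Their sum is $(2/L)\log n+o(1)$, which tends to $\lambda_*$. By the Poisson limit theorem, $S(0)\to Y$ in distribution as $L\to\infty$. Also, $S(z)\to3$ in distribution. Both counts are always at least $1$.

If $d\ge2nL$, every array sensor is at distance at least $nL$, so
$$\mathbf ES(d)\le3+3/L. \tag{9}$$
If $d<2nL$, the cluster is at distance at least $L$, and the $(i+1)$st nearest array sensor is at distance at least $iL/2$. Hence $S(d)$ is stochastically at most
$$Y^{(L)}=1+\sum_{i=1}^{2n}\mathrm{Bernoulli}\Big(\frac2{iL}\Big)+\mathrm{Binomial}(3,1/L),$$
where the terms are independent. This variable does not depend on $d$, and $Y^{(L)}\to Y$ in distribution.

*The first plant.* Take $A=Q=P_0=a>0$ and $C=R=1$. Then
$$P_{k+1}=\frac{a^2}{1/P_k+s_k}+a,\qquad P_k\ge a.$$
For all $d<2nL$ and $k\ge1$, it follows that
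$$\frac{J_k(d)}{J_k(z)}\ge\frac{h_{Y^{(L)}}(1/a)}{\mathbf E[1/S(z)]+1/a}.$$
As $L\to\infty$, the right side tends to $h_Y(1/a)/(1/3+1/a)$. This in turn tends to $\rho_*$ as $a\to\infty$. Fix $a$ so that it exceeds $\rho$.

*The second plant.* Take $A=\beta^{-1/2}$ with $0<\beta<1$, and take $Q=0$ and $C=R=P_0=1$. Then
$$1/P_k=\beta^k+\sum_{l=1}^k\beta^ls_{k-l}.$$
Put $B=\beta/(1-\beta)$, and let $U_1,U_2,\dots$ be independent copies of $Y$. The variable $B^{-1}\sum_{l\ge1}\beta^lU_l$ is at least $1$, has mean $3\rho_*$, and has variance $\lambda_*(1-\beta)/(1+\beta)$. Its expected reciprocal thus tends to $1/(3\rho_*)$ as $\beta\to1$. We can therefore fix $\beta$, and then $m$, so that
$$3B\;\mathbf E\Big[\Big(\sum_{l=1}^m\beta^lU_l\Big)^{-1}\Big]<\frac1\rho. \tag{10}$$
Let $S_1,\dots,S_m$ be independent copies of $S(0)$. For $d\ge2nL$ and $k\ge m$, Jensen's inequality and (9) give
$$\frac{J_k(0)}{J_k(d)}\le\big(\beta^k+B(3+3/L)\big)\,\mathbf E\Big[\Big(\sum_{l=1}^m\beta^lS_l\Big)^{-1}\Big].$$
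By (10), the right side is below $1/\rho$ once $L$ and $k$ are large.

For such $L$ and $k$, the first plant covers every $d<2nL$, and the second covers every $d\ge2nL$. ∎

**Corollary 2.** *For identical sensors, every layout has a $\rho$-universal site if and only if $\rho\ge\rho_*$.*

## 4 General Cases

Suppose now that the sensors share $C$ but have noise covariances $R/\alpha_i$, with known weights $\alpha_i>0$. This includes scalar measurements with arbitrary noise variances, the second setting of [13]. Recursion (2) remains valid when $s_k$, and likewise $S(d)$, is the total weight received. Proposition 1 also remains valid, since its proof does not use integer values.

The constant $\rho_*$ no longer suffices. Take $f(r)=(1-r)_+$, and place the weights $1$, $0.45$, $1$ at $-1/2$, $0$, $1/2$. Then:

| Site | $\mathbf ES$ | $\mathbf E[1/S]$ |
|---|---|---|
| $0$ | $1.45$ | $1.0024\ldots$ |
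| $\pm1/2$ | $1.225$ | $0.8448\ldots$ |

Everywhere else, $\mathbf E[1/S]=\infty$. The ratio in each column exceeds $1.18$. By Proposition 1 and (5), no site is $1.18$-universal. Nevertheless, a bound holds that does not depend on the weights.

**Proposition 5.** *For every layout and all positive weights, some sensor position is $4.75$-universal. It is also within this factor of every mobile policy.*

**Proof.** For a nonempty set $I$ of sensors, the function $\sum_{i\in I}\alpha_if(|d-\xi_i|)$ is convex between consecutive members of $I$ and monotone beyond the extreme ones. It is therefore maximized at a member of $I$. In particular, $M=\max_d\mathbf ES(d)$ is attained at a sensor.

Choose $j$ to maximize $\mathbf ES(\xi_j)+2\alpha_j$. Write $S=S(\xi_j)$, $\mu=\mathbf ES$, $\alpha=\alpha_j$ and $p_i=f(|\xi_j-\xi_i|)$. Then $\mu+2\alpha\ge M$.

For each $i$, put $\Lambda_i=\sum_{l:\,\alpha_l<\alpha_i}\alpha_lp_l$. Applying the first paragraph to $I=\{l:\alpha_l\ge\alpha_i\}$ gives a sensor of weight at least $\alpha_i$ with mean count at least $\mu-\Lambda_i$. The choice of $j$ then implies
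$$\alpha_i\le\alpha+\Lambda_i/2.$$

List the sensors other than $j$ by increasing weight. Assign them consecutive subintervals of $[\alpha,\mu]$, of lengths $\alpha_ip_i$. Each point $m$ in the interval of sensor $i$ satisfies $m\ge\Lambda_i$, and hence $\alpha_i\le\alpha+m/2$. For $\theta>0$, the inequalities $-\log(1-x)\ge x$ and $1-e^{-x}\ge x/(1+x)$ give
$$\begin{aligned}
-\log\mathbf Ee^{-\theta S}&\ge\theta\alpha+\sum_{i\ne j}\frac{\theta\alpha_ip_i}{1+\theta\alpha_i}
\ge\theta\alpha+\int_\alpha^\mu\frac{\theta\,dm}{1+\theta(\alpha+m/2)}\\
&=\theta\alpha+2\log\frac{1+\theta(\alpha+\mu/2)}{1+3\theta\alpha/2}.
\end{aligned}$$
Since $e^{-x}(1+3x/2)^2\le9e^{-4/3}$ for $x\ge0$, we obtain
$$\mathbf E[1/S]=\int_0^\infty\mathbf Ee^{-\theta S}\,d\theta\le\int_0^\infty\frac{9e^{-4/3}\,d\theta}{(1+\theta M/2)^2}=\frac{18e^{-4/3}}M<\frac{4.75}M.$$
By (6), $4.75\,S\unrhd M\unrhd S(d)$ for every $d$. Proposition 1 completes the proof. ∎

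With different output matrices, there is no finite constant. Let $f(r)=e^{-r}$, and let two sensors at distinct positions each observe one coordinate of a two-dimensional state in unit noise. Take $A=I$, $Q=0$ and $P_0=I/c$. At any site, some sensor $i$ has arrival probability $p_i<1$, so the $i$th diagonal entry of $J_1$ is at least $(1-p_i)/c$. At $\xi_i$, this entry is $1/(c+1)$. The ratio is unbounded as $c\to0$.

## 5 Conclusion

We studied the cost of fixing a base station before the plant is known, for identical collinear sensors under the loss model of Section 3.1. One site is exactly optimal when there are at most four sensors. Over layouts of all sizes, the best possible guarantee is the factor $\rho_*=1.1349\ldots$, against fixed and mobile competitors alike. For proportional noise covariances, the best constant lies between $1.18$ and $4.75$. We have not determined that constant, nor the best constant for a given number $N\ge5$ of identical sensors.
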